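# No Feature Space Beats Noise: Precision-Recall Curves under Small Artifacts

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision-Recall (PR) curves of generative models are computed in a feature space, because on raw images an imperceptible artifact can make the curve trivial. Simon, Webster and Rabin (2019) call this embedding a necessary evil. In this article we ask which feature space is best. A good one should give a high curve to distributions that differ by at most $\varepsilon$ per pixel, and a low curve to distributions whose images differ by at least $R$ in many pixels. We determine this trade-off over all randomized feature maps, for small $R$ and a large number $d$ of pixels. The optimal map adds independent bounded noise to the pixels and occasionally erases the image. Without erasures, the best curve that can be guaranteed is that of two unit Gaussians at distance $2\pi\varepsilon\sqrt d/R$. We also solve the problem for features fitted to the target, when the target is uniform on a sphere. Noise is again optimal.

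## 1. Introduction

The PR curve of a target distribution $P$ and a generated distribution $Q$ separates poor quality from poor diversity. It was introduced by Sajjadi et al. (2018), and Simon et al. (2019) extended it to arbitrary measures, so that it makes sense on raw images. They also explain why one should not compute it there: faint artifacts make $P$ and $Q$ mutually singular, and the curve collapses. Images are therefore embedded in a feature space first.

The embedding has two duties. It must forgive small artifacts, and it must not forgive gross failures. How well can any feature map do both? We allow arbitrary maps, random or not, with values in an arbitrary space. The answer is that gross failures must be about $\sqrt d$ times larger than artifacts, and that no representation does better in the worst case than adding noise.

**Previous Work.** Later theory of PR curves concerns their generalization (Djolonga et al., 2020) and their estimation (Sykes et al., 2025), and takes the feature space as given. Experiments on the FID show both defects of the usual embedding: it reacts to resizing and compression (Parmar et al., 2022), and it rewards changes that do not improve the images (Kynkäänniemi et al., 2023). Adding noise is a known remedy for singularity in GAN training (Arjovsky & Bottou, 2017). To our knowledge, the optimal feature map for PR curves has not been studied.

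The closest results come from three other areas.

- In randomized smoothing, Yang et al. (2020) consider arbitrary input-dependent noise that confuses close points and separates distant ones. They prove that the two scales differ by a factor of order $d^{1/2-1/p}$ in $\ell^p$ for $p>2$, with unspecified constants. Their requirement involves single points. It is weaker than ours, and it gives no obstruction for $p\le2$.
- In metric geometry, Naor (2021) finds the order $\sqrt d$ for random partitions of $\ell^\infty$ into cells of bounded diameter. The cosine-squared density used below minimizes Fisher information on an interval (see Bickel, 1981), and it underlies the tilings of Kindler et al. (2008) and Alon & Klartag (2009).
- In differential privacy, Gaussian curves are the standard benchmark (Dong et al., 2022). Bounded noise is optimal up to constants (Dagan & Kur, 2022). Sharp constants are known for classes of additive noise with a given mean squared error (Dong et al., 2021; Wei et al., 2026).

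The last two lines of work assume that the output locates the input. A feature space comes with no such guarantee, and has neither a metric nor a decoder. Our main step is to build a decoder from an assumption on PR curves alone.

**Contributions and outline.** Section 2 collects notation and classical facts. The contributions are then as follows.

- Section 3 defines the tolerance curve and the blindness of a feature map, and computes them for pixel noise.
- Section 4 shows that a feature map which separates all distant distributions encodes almost every pixel.
- Section 5 deduces that pixel noise is optimal at every slope of the curve and every level of blindness, with the sharp constant $2\pi$. A gap of order $\sqrt d$ follows in every $\ell^p$ distance, including the Euclidean one.
- Section 6 lets the features depend on the target. Precision can then be assessed with no loss in the dimension, but recall cannot, and we find the exact trade-off on the sphere.

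## 2. Notions from standard probability theory

All spaces are standard Borel. The PR set of $(P,Q)$ consists of the pairs $(\alpha,\beta)$ such that $P\ge\beta\nu$ and $Q\ge\alpha\nu$ for some probability $\nu$. By Theorems 3–5 of Simon et al. (2019), its frontier has the following parameterization for $\lambda>0$:

$$
\alpha_\lambda(P,Q)=(\lambda P\wedge Q)(\Omega)=\min_{0\le f\le1}\Big\{\lambda\!\int(1-f)\,dP+\int f\,dQ\Big\},\qquad \beta_\lambda=\frac{\alpha_\lambda}\lambda. \tag{1}
$$

In particular $\alpha_1=\beta_1=1-\mathrm{TV}(P,Q)$. The perfect curve is $\alpha_\lambda=\min(1,\lambda)$.

**Definition 1.** Let $\Phi$ be the standard normal distribution function. For $\mu\ge0$ and $\eta\in[0,1]$, set

$$
g_\mu(\lambda)=\alpha_\lambda\big(\mathcal N(0,1),\mathcal N(\mu,1)\big)=\inf_{s\in\mathbb R}\big\{\lambda\Phi(s-\tfrac\mu2)+\Phi(-s-\tfrac\mu2)\big\},
$$

$$
g_{\mu,\eta}(\lambda)=\eta\min(1,\lambda)+(1-\eta)\,g_\mu(\lambda).
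$$

The function $g_{\mu,\eta}$ is nonincreasing in $\mu$, nondecreasing in $\eta$, and 1-Lipschitz in each. Since $\alpha_\lambda=\mathbb E_P\min(\lambda,dQ/dP)$, we have

$$
\log\frac{dQ_d}{dP_d}\Rightarrow\mathcal N\big(-\tfrac{\mu^2}2,\mu^2\big)\text{ under }P_d\quad\Longrightarrow\quad\alpha_\lambda(P_d,Q_d)\to g_\mu(\lambda). \tag{2}
$$

Let $w_L(t)=\frac2L\cos^2(\pi t/L)\,\mathbb 1_{|t|<L/2}$. Then $\|(\sqrt{w_L})'\|_2=\pi/L$, so the Fisher information of $w_L$ is $4\pi^2/L^2$. The Hellinger affinity $\rho_j$ between $w_L$ and its translate by $h_j$ is at least $1-\pi^2h_j^2/2L^2$. From $\mathrm{TV}^2\le1-\prod\rho_j^2\le2\sum(1-\rho_j)$ we get

$$
\mathrm{TV}\big(w_L^{\otimes d},\,w_L^{\otimes d}(\cdot-h)\big)\le\pi\|h\|_2/L. \tag{3}
$$

We use three classical results.

**Fact A** (Hájek & Šidák, 1967, §VI.2). Let $w$ be an absolutely continuous density with finite Fisher information $I$. Let $h\in\mathbb R^d$ satisfy $\|h\|_\infty\to0$ and $I\|h\|_2^2\to\mu^2\in(0,\infty)$ as $d\to\infty$. Then $P_d=w^{\otimes d}$ and its translate $Q_d$ by $h$ satisfy the hypothesis of (2).

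**Fact B** (Harper, 1964; Hart, 1976). A set $S\subset\{0,1\}^n$ contains at most $|S|\log_2|S|$ ordered pairs at Hamming distance one.

**Fact C** (Baernstein & Taylor, 1976). Let $X$ be uniform on a sphere, and let $Y$ be uniform in the cap of radius $\varepsilon$ around $X$. Among sets $A,A'$ of given measures, $\mathbb P(X\in A,Y\in A')$ is largest for concentric caps.

## 3. Tolerance curve and blindness

A *feature map* is a Markov kernel $K$ from the image space $\Omega$ to any other space. We write $K_x$ for the law of the feature of $x$, and $KP=\int K_x\,dP(x)$. This covers networks with noise injected anywhere. It also covers randomly drawn embeddings or clusterings: including the seed in the feature averages $\alpha_\lambda$ over seeds.

**Definition 2.** The *tolerance curve* of $K$ at scale $\varepsilon$ is

$$
\mathrm{Tol}_\lambda(K;\varepsilon)=\inf_{\mathrm{dist}(x,y)\le\varepsilon}\alpha_\lambda(K_x,K_y).
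$$

By (1), $\alpha_\lambda(KP,KQ)\ge\mathbb E\,\alpha_\lambda(K_X,K_Y)$ for any coupling $(X,Y)$ of $P$ and $Q$. So $\mathrm{Tol}$ is exactly the curve guaranteed to a generator that is perfect up to artifacts of size $\varepsilon$. On a connected space it vanishes for every nonconstant deterministic map, which is why we allow randomness.

In Sections 3–5, $\Omega=[0,1]^d$ with the distance $\|x-y\|_\infty$.

**Definition 3.** Two distributions are *$(R,k)$-far* if they are concentrated on sets $A$ and $A'$ such that any $x\in A$ and $y\in A'$ satisfy $|x_j-y_j|\ge R$ for at least $k$ pixels $j$. The *blindness* of $K$ is

$$
\mathrm{Bl}(K;R,k)=\sup\{\alpha_1(KP,KQ):\ P,Q\text{ are }(R,k)\text{-far}\}.
$$

Blindness $\eta$ means that some grossly wrong generator is credited with precision and recall both arbitrarily close to $\eta$. We want high tolerance and low blindness.

**Theorem 1.** Let $K^\eta$ output a blank symbol with probability $\eta$, and otherwise add independent noise of density $w_R$ to each pixel. Fix $\mu>0$ and $0<R\le1$, and let $\varepsilon=\mu R/(2\pi\sqrt d)$. Then, for all $\lambda>0$:

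1. every $(R,1)$-far pair satisfies $\alpha_\lambda(K^\eta P,K^\eta Q)=\eta\min(1,\lambda)$;
2. $\mathrm{Tol}_\lambda(K^\eta;\varepsilon)\to g_{\mu,\eta}(\lambda)$ as $d\to\infty$.

*Proof.* The blank symbol contributes $\eta\min(1,\lambda)$ to $\alpha_\lambda$, so we may take $\eta=0$. The first point holds because $A+(-R/2,R/2)^d$ and $A'+(-R/2,R/2)^d$ are disjoint.

For the second, take any pairs with $\|x-y\|_\infty\le\varepsilon$. Along a subsequence, $2\pi\|x-y\|_2/R\to\mu_0\le\mu$. Fact A, or (3) if $\mu_0=0$, gives $\alpha_\lambda(K^0_x,K^0_y)\to g_{\mu_0}(\lambda)\ge g_\mu(\lambda)$. Equality holds when every pixel differs by $\varepsilon$. ∎

## 4. Link with pixel reconstruction

We now show that low blindness forces the features to retain almost every pixel.

Fix an integer $M\ge10$ and let $R\le1/(3M)$. Set $\ell=R/(M-1)$, $H=M\ell$ and $L=2MH$, so that $L<3/4$. Assign to each real $y$ a *residue* $u(y)\in\{0,\dots,M-1\}$ and a *bit* $b(y)\in\{0,1\}$ by

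$$
\lfloor y/\ell\rfloor\equiv u(y)+M\,b(y)\pmod{2M}.
$$

Translation by $H$ keeps the residue and flips the bit. Moreover,

$$
u(y)=u(y')\ \text{ and }\ b(y)\ne b(y')\quad\Longrightarrow\quad|y-y'|>(M-1)\ell=R. \tag{4}
$$

Let $X$ be a random image with independent pixels such that $X_j-\frac12\sim w_L$, and let $Z\sim K_X$. Since $\sum_{i<M}\cos^2(t+\pi i/M)=M/2$, each $X_j$ is uniform modulo $2H$. The variables $U_j=u(X_j)$ and $B_j=b(X_j)$ are therefore all independent and uniform.

**Theorem 2.** For every $\tau\in(0,\frac12)$ there are $\theta>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $K$ be any feature map, and put $\eta=\mathrm{Bl}(K;R,\theta d)$. Then there are a set $T$ of at most $\tau d$ pixels and guesses $\hat b_j(z,x_T,u)\in\{0,1\}$ such that

$$
\mathrm{err}(x,z)=\#\{j\notin T:\ \hat b_j(z,x_T,u(x_j))\ne b(x_j)\}
$$

satisfies $\mathbb P(\mathrm{err}(X,Z)\le\tau d)\ge1-\eta-\tau$.

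*Proof.* We examine the posterior law of a random block of bits. Where it is concentrated, the bits can be guessed. Where it is spread out, random parity checks produce two far distributions with the same features. Set

$$
q=\lceil22/\tau^2\rceil,\qquad n=\lfloor\tau d/q\rfloor,\qquad m=\lfloor n/4q\rfloor .
$$

*Step 1: revealing a few pixels.* This step is the pinning argument of Montanari (2008) and Raghavendra & Tan (2012). For $j\notin S$, let $p_j^S=\mathbb P(B_j=1\mid Z,U_S,B_S,U_j)$. If $S\subset S'$ and $j\notin S'$, then

$$
\mathbb E(p_j^{S'}-p_j^S)^2=\mathbb E(p_j^{S'})^2-\mathbb E(p_j^S)^2 .
$$

Let $V(t)$ be the average of $\mathbb E(p_j^S)^2$ over $|S|=t$ and $j\notin S$. It is nondecreasing, with values in $[\frac14,\frac12]$. Hence some $t\in\{0,n,\dots,(q-1)n\}$ satisfies $V(t+n)-V(t)\le1/4q$.

Draw disjoint sets $T$ and $J$ of sizes $t$ and $n$ uniformly, independently of $(X,Z)$. For $j\in J$ put $p_j'=p_j^{(T\cup J)\setminus\{j\}}$. Then

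$$
\mathbb E\,\frac1n\sum_{j\in J}(p'_j-p_j^T)^2=V(t+n-1)-V(t)\le\frac1{4q}. \tag{5}
$$

For $j\notin T$ we guess $\hat b_j=\mathbb 1\{p_j^T\ge\frac12\}$. These guesses do not depend on $J$.

Let $C=(T,J,U_T,B_T,U_J)$, and let $\Pi$ be the conditional law of $B_J$ given $(C,Z)$. Call a word $\mathbf b\in\{0,1\}^J$ *heavy* if $\Pi(\mathbf b)>2^{-2m}$, and *light* otherwise. Let $\mathcal H$ be the event that $B_J$ is heavy.

*Step 2: heavy words are guessed.* Call $j$ *ambiguous* for $\mathbf b$ if $\Pi(\mathbf b\oplus e_j)\ge\Pi(\mathbf b)/2$, and let $a(\mathbf b)$ count the ambiguous indices. If $\mathbf b$ is heavy and $j$ is ambiguous, then $\mathbf b$ and $\mathbf b\oplus e_j$ lie in $S=\{\Pi>2^{-2m-1}\}$. This set has at most $2^{2m+1}$ elements. Summing over ordered adjacent pairs, and applying Fact B to each set $S\cap\{\Pi>s\}$, gives

$$
\sum_{\mathbf b\text{ heavy}}\Pi(\mathbf b)a(\mathbf b)\le2\sum_{\substack{\mathbf b,\mathbf b'\in S\\ \mathbf b\sim\mathbf b'}}\min\big(\Pi(\mathbf b),\Pi(\mathbf b')\big)\le2(2m+1)\int_0^1|\{\Pi>s\}|\,ds=4m+2. \tag{6}
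$$

If the guess at $j\in J$ is wrong, then $p_j^T$ gives the true bit probability at most $\frac12$. If $j$ is not ambiguous for $B_J$, then $p_j'$ gives it probability more than $\frac23$. Therefore

$$
\mathbb 1\{\hat b_j\ne B_j\}\le\mathbb 1\{j\text{ ambiguous for }B_J\}+36\,(p_j'-p_j^T)^2 .
$$

Given $(X,Z,T)$, the set $J$ is a uniform sample of the remaining pixels. So the error rate on $J$ differs from $\mathrm{err}/(d-t)$ by at most $1/(2\sqrt n)$ in mean absolute value. With (5) and (6), we obtain for large $d$

$$
\mathbb E\Big[\mathbb 1_{\mathcal H}\frac{\mathrm{err}}{d-t}\Big]\le\frac{4m+2}n+\frac9q+\frac1{2\sqrt n}\le\frac{11}q\le\frac{\tau^2}2 .
$$

Markov's inequality gives $\mathbb P(\mathcal H\text{ and }\mathrm{err}>\tau d)\le\tau/2$.

*Step 3: light words cause blindness.* The ratios $n/d$ and $m/n$ have positive limits. We can thus choose $\theta>0$ such that, for large $d$, at most $2^{m/2}$ words of length $n$ have weight below $\theta d$.

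Draw a uniform binary $m\times n$ matrix $G$, independently of the rest. Call it *good* if it is onto over $\mathbb F_2$ and maps no word of weight below $\theta d$ to $e_1$. By a union bound, $G$ is good with probability at least $1-2^{m-n}-2^{-m/2}$.

Fix a value of $C$ and a good $G$. For $s\in\{0,1\}^m$, let $P_s$ be the law of $X$ given $C$ and $GB_J=s$. Images from $P_s$ and $P_{s\oplus e_1}$ have the same residues on $J$, and their bits differ in at least $\theta d$ places. By (4), the two laws are $(R,\theta d)$-far.

Given $C$, the vector $GB_J$ is uniform. By Bayes' formula, the density of $KP_s$ with respect to the law of $Z$ given $C$ is

$$
2^m\,\Pi(G^{-1}s)\ \ge\ \xi_s:=2^m\sum_{\mathbf b\text{ light}}\Pi(\mathbf b)\,\mathbb 1\{G\mathbf b=s\}.
$$

Averaging over $C$, $G$ and a uniform $s$ yields

$$
\eta\ge\mathbb E\big[\mathbb 1\{G\text{ good}\}\min(\xi_s,\xi_{s\oplus e_1})\big].
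$$

We finish as in the leftover hash lemma (Impagliazzo et al., 1989). For uniform $(G,s)$, the events $\{G\mathbf b=s\}$ are pairwise independent, each of probability $2^{-m}$. So, given $(C,Z)$, both $\xi_s$ and $\xi_{s\oplus e_1}$ have mean $\Pi(\text{light})$ and variance at most $2^m\sum_{\text{light}}\Pi(\mathbf b)^2\le2^{-m}$. For large $d$ it follows that

$$
\eta\ge\mathbb P(\mathcal H^c)-\mathbb P(G\text{ not good})-2\cdot2^{-m/2}\ge\mathbb P(\mathcal H^c)-\tau/2 .
$$

Steps 2 and 3 give $\mathbb P(\mathrm{err}>\tau d)\le\eta+\tau$. This holds on average over $T$, hence for some fixed $T$. ∎

## 5. Optimality of pixel noise

By (1), every classifier gives an upper bound on a PR curve. We use the reconstructed pixels to build a classifier that detects artifacts. The next lemma lists what it must achieve.

**Lemma 1.** For all $\mu,\delta>0$ there is $\zeta>0$ with the following property. Let $(X,Y)$ be a random pair of images, let $Z\sim K_X$ given $(X,Y)$, and let $\eta\in[0,1]$. Let $\chi(x,y,z)\in[0,1]$ be symmetric in $(x,y)$. Let $D(x,y,z)$ be a possibly randomized statistic such that $D(y,x,z)$ has the law of $-D(x,y,z)$. With $\chi$ and $D$ evaluated at $(X,Y,Z)$, assume that

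- **(a)** the laws of $(X,Y)$ and $(Y,X)$ are within $\zeta$ in total variation;
- **(b)** $\mathbb E\chi\ge1-\eta-\zeta$;
- **(c)** $\mathbb E[\chi\,\mathbb 1_{D\le s}]\le\mathbb E[\chi]\,\Phi(s-\mu/2)+\zeta$ for all $s\in\mathbb R$.

Then $\mathbb E\,\alpha_\lambda(K_X,K_Y)\le g_{\mu,\eta}(\lambda)+\delta$ for all $\lambda>0$.

*Proof.* See Appendix A. ∎

In both applications, $\chi$ is built from the cutoff $\phi(r)=\min\{1,(2-r)_+\}$.

**Theorem 3.** For all $\mu,\delta>0$ there are $\theta,R_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, $0<R\le R_0$ and $\varepsilon=\mu R/(2\pi\sqrt d)$. Then every feature map $K$ on $[0,1]^d$ satisfies

$$
\mathrm{Tol}_\lambda(K;\varepsilon)\le g_{\mu,\eta}(\lambda)+\delta\quad\text{for all }\lambda>0,\qquad\text{where }\eta=\mathrm{Bl}(K;R,\theta d).
$$

*Proof.* Take $\zeta$ from Lemma 1. Put $\kappa=1/M$, $\tau=\kappa^3$ and $\mu'=(1-\kappa)^2\sqrt{1-6\kappa}\,\mu$. Fix $M\ge10$ so large that $\tau$, $\mu\kappa$ and $\mu-\mu'$ are below $\zeta/2$. Let $R_0=1/(3M)$, and take $\theta$, $X$, $T$ and the guesses from Theorem 2. All asymptotic estimates below are uniform in $K$ and $R$.

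*Step 1: the artifact.* Let $Y=X+\varepsilon v$, where $v_j=0$ on $T$ and the other $v_j$ are independent random signs. For large $d$, $Y\in[0,1]^d$. Swapping $X$ and $Y$ replaces $(X,v)$ by $(X+\varepsilon v,-v)$. By (3), this changes the law by at most $\pi\varepsilon\sqrt d/L\le\mu\kappa/4$, which proves (a).

*Step 2: the statistic.* Given $(z,x_T)$ and $j\notin T$, define a function on $\mathbb R$ by $\sigma_j(r)=1$ if $\hat b_j(z,x_T,u(r))=b(r)$, and $\sigma_j(r)=-1$ otherwise. It is constant between consecutive points of $\ell\mathbb Z$, and $\sigma_j(r-H)=-\sigma_j(r)$. Set

$$
\omega=\frac{(1-\kappa)\pi}H,\qquad\psi_j(r)=\tan\Big(\frac\omega2\int_{r-H}^r\sigma_j\Big).
$$

The argument of the tangent is at most $(1-\kappa)\pi/2$ in absolute value, and its derivative is $\omega\sigma_j$. Hence

$$
1+\psi_j^2\le M^2,\qquad\psi_j'=\omega\,\sigma_j\,(1+\psi_j^2)\quad\text{off }\ell\mathbb Z. \tag{7}
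$$

In particular $\psi_j$ is $O(1/R)$-Lipschitz, and $\psi_j''=O(1/R^2)$ off $\ell\mathbb Z$.

For a pair $(x,y)$, write $c=(x+y)/2$ and $v=(y-x)/\varepsilon$, and build the $\psi_j$ from $(z,c_T)$. With an independent standard Gaussian $N$, define

$$
D=\frac{\sum_{j\notin T}v_j\psi_j(c_j)+\sqrt{\kappa d}\,N}{\big(\sum_{j\notin T}\psi_j(c_j)^2+\kappa d\big)^{1/2}},\qquad\chi=\phi\Big(\frac{\mathrm{err}(c,z)}{\tau d}\Big).
$$

These have the symmetries required in Lemma 1.

*Step 3: the weight.* The expected number of pixels of $X$ within $\varepsilon$ of $\ell\mathbb Z$ is $O(\sqrt d)$. Let $\mathcal G$ be the event that there are at most $d^{3/4}$ of them, so that $\mathbb P(\mathcal G)\to1$. On $\mathcal G$, the weight $\chi$ differs by $o(1)$ from $\chi_0=\phi(\mathrm{err}(X,Z)/\tau d)$. Theorem 2 gives $\mathbb E\chi_0\ge1-\eta-\tau$, which proves (b).

*Step 4: the drift.* Condition on $(X,Z)$ in the event $\mathcal G\cap\{\chi_0>0\}$. Since $c_T=X_T$, the functions $\psi_j$ are now fixed. Put

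$$
\Gamma^2=\sum_{j\notin T}\psi_j(X_j)^2+\kappa d,\qquad W=\frac1\Gamma\Big(\sum_{j\notin T}v_j\psi_j(X_j)+\sqrt{\kappa d}\,N\Big).
$$

The $\psi_j$ are bounded and $\Gamma^2\ge\kappa d$. Writing the Gaussian term as a sum of $d$ i.i.d. terms, the Berry–Esseen theorem shows that the distribution function of $W$ is within $O(d^{-1/2})$ of $\Phi$.

Taylor's formula approximates $v_j\psi_j(c_j)$ by $v_j\psi_j(X_j)+\frac\varepsilon2\psi_j'(X_j)$. The error is $O(d^{-1/2})$ for pixels within $\varepsilon$ of $\ell\mathbb Z$, and $O(d^{-1})$ for the others. The numerator of $D$ is therefore

$$
\Gamma W+\frac\varepsilon2\sum_{j\notin T}\psi_j'(X_j)+O(d^{1/4}),
$$

and its denominator is $\Gamma(1+O(d^{-1/2}))$.

Since $\chi_0>0$, at most $2\tau d$ of the signs $\sigma_j(X_j)$ are negative. By (7),

$$
\sum_{j\notin T}\psi'_j(X_j)\ge\omega\big[d-|T|+(\Gamma^2-\kappa d)-4\tau M^2d\big]\ge\omega\big[(1-6\kappa)d+\Gamma^2\big]\ge2\omega\,\Gamma\sqrt{(1-6\kappa)d}.
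$$

As $H=R/(1-\kappa)$, we have $\varepsilon\omega\sqrt d=(1-\kappa)^2\mu/2$. So the middle term of the numerator is at least $\Gamma\mu'/2$, and

$$
D\le s\quad\Longrightarrow\quad W\le s-\mu'/2+O\big(|s|d^{-1/2}+d^{-1/4}\big).
$$

Thus $\mathbb P(D\le s\mid X,Z)\le\Phi(s-\mu'/2)+o(1)$, uniformly in $s$. Multiplying by $\chi_0$, taking expectations and using Step 3 proves (c).

Lemma 1 now applies, and $\|X-Y\|_\infty\le\varepsilon$ concludes the proof. ∎

Theorems 1 and 3 match. Given any feature map, pixel noise with the same blindness has, up to the stated error, a tolerance curve at least as high at every slope. The error is as small for recall as for precision, because $\mathrm{Tol}_\lambda/\lambda=\mathrm{Tol}_{1/\lambda}$ and $g_{\mu,\eta}$ has the same symmetry. Note also that noise detects failures in a single pixel, whereas the upper bound only asks $K$ to detect failures in $\theta d$ pixels.

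For example, to guarantee precision and recall $0.9$ with no blindness, one needs $2\Phi(-\mu/2)\ge0.9$. In the limit this means that $R$ is at least about $25\sqrt d\,\varepsilon$.

**Corollary 1.** For every $\delta>0$ there is $c>0$ such that the following holds for large $d$ and all $\varepsilon>0$. If $\mathrm{Tol}_1(K;\varepsilon)\ge1-\delta$, there are $P,Q$ with $\alpha_1(KP,KQ)\ge1-4\delta$ such that

$$
\frac1d\sum_j|x_j-y_j|\ge c\min(1,\sqrt d\,\varepsilon)\qquad\text{for all }x\in\operatorname{supp}P,\ y\in\operatorname{supp}Q .
$$

*Proof.* Choose $\mu$ with $g_\mu(1)\le\delta$, and let $R=\min(R_0,2\pi\varepsilon\sqrt d/\mu)$. Tolerance is nonincreasing in $\varepsilon$, so Theorem 3 gives $1-\delta\le\eta+2\delta$. The supports of an $(R,\theta d)$-far pair are at mean absolute distance at least $\theta R$. ∎

Among the normalized $\ell^p$ distances, the hypothesis is weakest for $p=\infty$ and the conclusion is strongest for $p=1$. The gap of order $\sqrt d$ therefore holds for every $p$.

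## 6. Features fitted to the target

Feature extractors are often trained on data resembling the target, so we now fix $P$ and let $K$ depend on it.

Precision then becomes easy. Let $K_x$ be the Bernoulli law of parameter $\min(1,\mathrm{dist}(x,\operatorname{supp}P)/R)$. Then $\mathrm{Tol}_1\ge1-\varepsilon/R$, and $\alpha_\lambda(KP,KQ)$ is at most the mass that $Q$ puts within distance $R$ of the real images. The dimension plays no role.

Recall behaves differently. Let $\Omega$ be the unit sphere of $\mathbb R^d$ with the angular distance, and let $P$ be uniform.

**Definition 4.** The *coverage* of a generator $Q$ and the *recall blindness* of $K$ are

$$
\mathrm{cov}_R(Q)=P\{x:\mathrm{dist}(x,\operatorname{supp}Q)\le R\},\qquad\mathrm{Bl}_P(K;R)=\sup_Q\big[\beta_1(KP,KQ)-\mathrm{cov}_R(Q)\big].
$$

**Theorem 4.** Fix $\mu>0$ and $R\in(0,\pi/2)$, and let $\varepsilon=\mu\tan R/\sqrt d$.

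1. Let $K^\eta$ output a blank with probability $\eta$. Otherwise, let it move the image in a uniform direction, by an angle uniform in $[R-d^{-1/2},R]$. Then $\beta_\lambda(K^\eta P,K^\eta Q)\le\eta+\mathrm{cov}_R(Q)$ for all $Q$ and $\lambda$, and $\mathrm{Tol}_\lambda(K^\eta;\varepsilon)\to g_{\mu,\eta}(\lambda)$.
2. For every $\delta>0$ and all large $d$, every feature map satisfies $\mathrm{Tol}_\lambda(K;\varepsilon)\le g_{\mu,\eta}(\lambda)+\delta$ for all $\lambda$, where $\eta=\mathrm{Bl}_P(K;R)$.

*Proof.* Suppose that $\vartheta=\mathrm{dist}(x,z)$ stays in a compact subset of $(0,\pi)$ and that $r=\mathrm{dist}(x,y)=O(d^{-1/2})$. Let $\xi$ be the cosine of the angle at $x$ between the directions of $y$ and $z$. If one direction is uniform given the other, then $\sqrt d\,\xi\Rightarrow\mathcal N(0,1)$. The identity $\cos\mathrm{dist}(y,z)=\cos r\cos\vartheta+\xi\sin r\sin\vartheta$ then gives

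$$
\mathrm{dist}(y,z)-\vartheta=\tfrac12r^2\cot\vartheta-r\xi+o_{\mathbb P}(1/d). \tag{8}
$$

*First point.* As before we may take $\eta=0$. We have $K^0P=P$, and $K^0Q$ is concentrated within distance $R$ of $\operatorname{supp}Q$. This gives the bound on recall.

The density of $K_x^0$ with respect to $P$ is proportional to $\sin^{2-d}\mathrm{dist}(x,z)$, on a shell of width $d^{-1/2}$. Take pairs at distance $r\le\varepsilon$, and a subsequence along which $r\sqrt d\cot R\to\mu_0\le\mu$. For $Z\sim K_x^0$, the difference (8) is $O_{\mathbb P}(1/d)$. So $Z$ lies in the shell of $y$ with probability tending to one, and

$$
\log\frac{dK^0_y}{dK^0_x}(Z)=-\frac{\mu_0^2}2+\mu_0\sqrt d\,\xi+o_{\mathbb P}(1).
$$

By (2), the curve tends to $g_{\mu_0}\ge g_\mu$, with equality when $r=\varepsilon$.

*Second point.* Take $\zeta$ from Lemma 1. Put $R'=R+\kappa$ and $R''=R+2\kappa$. Choose $\kappa>0$ so small that $R''<\pi/2$ and that $\mu'=\mu\tan R/\tan R''$ exceeds $\mu-\zeta/2$. Let $\mathrm{cap}(r)$ be the measure of a cap of radius $r$. Both $\mathrm{cap}(R')$ and $\mathrm{cap}(R)/\mathrm{cap}(R')$ tend to zero.

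Let $\nu=KP$, and take a jointly measurable Lebesgue decomposition

$$
K_x(dz)=f_z(x)\,\nu(dz)+K_x^\perp(dz).
$$

Integrating in $x$ shows that $\int f_z\,dP\le1$ for $\nu$-almost every $z$. Set

$$
f^0_z=f_z\,\mathbb 1\{f_z\le1/\mathrm{cap}(R')\},\qquad\rho=\iint f_z^0\,dP\,d\nu .
$$

*Step 1: a memorizing generator.* We use soft covering (Wyner, 1975), in the spirit of Arora et al. (2017). Let $Q$ be uniform on $n=\lceil(\mathrm{cap}(R)\,\mathrm{cap}(R'))^{-1/2}\rceil$ independent samples $X_i\sim P$. Then $\mathrm{cov}_R(Q)\le n\,\mathrm{cap}(R)\to0$.

The measure $KQ$ dominates $\frac1n\sum_if_z^0(X_i)\,\nu(dz)$. This average has mean $\int f_z^0\,dP\le1$ and variance at most $1/(n\,\mathrm{cap}(R'))\to0$. Hence $\mathbb E\,\beta_1(KP,KQ)\ge\rho-o(1)$, and so

$$
\rho\le\eta+o(1). \tag{9}
$$

*Step 2: reduction to radial noise.* Let $(X,Y)$ be as in Fact C. This pair is exchangeable. Each $K_x^\perp$ is carried by a $\nu$-null set, which is $K_y$-null for $P$-almost every $y$. The singular parts therefore do not contribute, and

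$$
\mathbb E\,\alpha_\lambda(K_X,K_Y)=\iint_0^\infty\mathbb P\big(\lambda f_z(X)>s,\ f_z(Y)>s\big)\,ds\,\nu(dz).
$$

Let $f_z^*$ be the nonincreasing function on $[0,\pi]$ such that $f_z^*(\mathrm{dist}(X,o))$ has the law of $f_z(X)$ for any fixed pole $o$. Put $F=\int f_z^*\,\nu(dz)$. Fact C and the concavity of the minimum give

$$
\mathbb E\,\alpha_\lambda(K_X,K_Y)\le\mathbb E\min\big\{\lambda F(\mathrm{dist}(X,o)),\,F(\mathrm{dist}(Y,o))\big\}.
$$

Define a feature map by $K^*_x(do)=F(\mathrm{dist}(x,o))\,P(do)+a\,\delta_x(do)$, where $a\ge0$ makes the total mass one. Averaging the last display over $o\sim P$ shows that

$$
\mathbb E\,\alpha_\lambda(K_X,K_Y)\le\mathbb E\,\alpha_\lambda(K^*_X,K^*_Y).
$$

Let $O\sim K_X^*$ and $\Theta=\mathrm{dist}(X,O)$. For $r>R'$, Markov's inequality gives $f_z^*(r)\le1/\mathrm{cap}(R')$. Hence $\mathbb P(\Theta>R')\le\rho$.

*Step 3: the statistic.* We apply Lemma 1 to $K^*$, with

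$$
D=\frac{\sqrt d}\varepsilon\big(\mathrm{dist}(y,o)-\mathrm{dist}(x,o)\big),\qquad\chi=\phi\Big(\frac{\mathrm{dist}(x,o)+\mathrm{dist}(y,o)-2R}{2\kappa}\Big).
$$

Condition (a) holds by exchangeability. The weight differs by $o(1)$ from $\chi_0=\phi((\Theta-R)/\kappa)$, and $\mathbb E\chi_0\ge1-\rho$. With (9), this proves (b).

For (c), condition on $(X,O)$ with $\chi_0>0$, so that $\Theta<R''$. Extend the geodesic from $X$ through $O$ to the point $O'$ at distance $R''$ from $X$, in any direction if $O=X$. By the triangle inequality,

$$
\mathrm{dist}(Y,O)-\Theta\ge\mathrm{dist}(Y,O')-R''.
$$

The law of the right side does not depend on $(X,O)$. Since $\mathrm{dist}(X,Y)/\varepsilon\to1$ in probability, (8) shows that this side, multiplied by $\sqrt d/\varepsilon$, converges in law to $\mathcal N(\mu'/2,1)$. Thus $\mathbb P(D\le s\mid X,O)\le\Phi(s-\mu'/2)+o(1)$ uniformly. This proves (c), and Lemma 1 concludes. ∎

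## 7. Discussion and future work

We have computed the price of evaluating PR curves in a feature space, in two settings. In both, the optimal curves are Gaussian up to erasures, the optimal feature map is noise, and forgiving artifacts of size $\varepsilon$ hides failures of size about $\sqrt d\,\varepsilon$.

**Discussion.** The results are asymptotic worst-case statements about exact curves. The constants $\theta$ and $R_0$ are small and not optimized, and the generator of Section 6 memorizes exponentially many images. Learned features may well be useful against the failures met in practice. What they cannot offer is a better uniform guarantee than noise.

The obstruction comes from fixing the features before seeing the generator. It does not apply to a clustering fitted on both samples, or to a restriction on the classifier. For instance, restrict the minimum in (1) to $(1/R)$-Lipschitz functions. Artifacts of size $\varepsilon$ then leave $\alpha_1\ge1-\varepsilon/R$. Supports at distance $R$ give the trivial curve, through $f=\min(1,\mathrm{dist}(\cdot,\operatorname{supp}Q)/R)$. No factor $\sqrt d$ appears, so by Corollary 1 no feature map can imitate this curve in high dimension. This supports the suggestion of Simon et al. (2019) to look for notions of precision and recall based on optimal transport.

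**Perspectives.** We have not determined the sharp constant for Euclidean separation when the features do not depend on the target. For fitted features, it would be interesting to treat general targets and to identify the notion of intrinsic dimension that replaces $d$.

## Appendix A. Proof of Lemma 1

Fix $s\in\mathbb R$. For each pair $(x,y)$, define a classifier between $K_x$ and $K_y$ as follows. With probability $\chi(x,y,z)$, it answers "$x$" if and only if $D(x,y,z)>s$. Otherwise it answers "$x$" if and only if $\lambda\ge1$.

Put $\bar\chi=\mathbb E\chi(X,Y,Z)$. By (c), the average type I error is at most

$$
\bar\chi\,\Phi(s-\mu/2)+(1-\bar\chi)\mathbb 1_{\lambda<1}+\zeta .
$$

Define

$$
\Psi(x,y)=\mathbb E_{z\sim K_x}\big[\chi\,\mathbb 1_{D<-s}+(1-\chi)\mathbb 1_{\lambda\ge1}\big]\in[0,1],
$$

with $\chi$ and $D$ evaluated at $(x,y,z)$. By the symmetries of $\chi$ and $D$, the average type II error is $\mathbb E\,\Psi(Y,X)$. By (a) and (c), it is at most

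$$
\mathbb E\,\Psi(X,Y)+\zeta\le\bar\chi\,\Phi(-s-\mu/2)+(1-\bar\chi)\mathbb 1_{\lambda\ge1}+2\zeta .
$$

Insert both errors in (1), take the infimum over $s$, and use (b):

$$
\mathbb E\,\alpha_\lambda(K_X,K_Y)\le g_{\mu,1-\bar\chi}(\lambda)+(\lambda+2)\zeta\le g_{\mu,\eta}(\lambda)+(\lambda+3)\zeta .
$$

Choose $\Lambda$ with $g_\mu(\Lambda)\ge1-\delta$, and set $\zeta=\delta/(\Lambda+3)$. The claim follows for $\lambda\le\Lambda$. For $\lambda>\Lambda$ it holds because $\alpha_\lambda\le1\le g_{\mu,\eta}(\lambda)+\delta$. ∎
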